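# The exact price of tuning over many prior networks in linear regression with symmetric errors

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Hybrid quadratic inference functions for networked data are tuned by their estimated Godambe information. Their theory treats one prior network on a fixed set of nodes. We study tuning over $K$ prior networks from $n$ subjects, allowing $\log K=O(n)$ and any number of nodes. Consider a linear model with a bounded nondegenerate design, whose errors are symmetric and independent of the covariates, with a well-conditioned covariance and bounded fourth moments. For any $\varepsilon>0$ we construct an estimator that is asymptotically normal after studentization. With probability tending to one, its information matrix is at least $(1-\varepsilon)K^{-2/n}$ times that of every prespecified candidate, in the Loewner order. When $\log K$ is proportional to $n$ and the number of nodes is of larger order, no estimator improves on the factor $K^{-2/n}$ in the worst case. For general marginal models, under integrability and smoothness conditions, a second estimator is asymptotically as efficient as every candidate with bounded weights when $\log K=o(n)$. Neither estimator needs a unique optimal tuning value.

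*Some key words*: Aggregation; Estimating function; Godambe information; Hybrid quadratic inference function; Minimax efficiency.

## 1. INTRODUCTION

When responses are recorded at the nodes of a network, the precision of a marginal regression depends on how well the working dependence structure is chosen (Liang & Zeger, 1986). Building on Qu et al. (2000) and Qu & Lindsay (2003), Zhou & Song (2016) mix a prior adjacency matrix with the response covariance, and select the mixing coefficient by minimizing the trace of an estimated asymptotic variance. Their main theorem states that the tuned estimator is asymptotically normal, with the variance that belongs to the best coefficient. It concerns one prior network with a fixed number of nodes. Its supporting lemma assumes that the sample and population criteria have the same finite number of minimizers.

An analyst is seldom sure of one network, and Zhou & Song (2016, § 6) caution that learning it from the data under analysis can lead to overfitting. The collections searched in such learning are large: even the graphs with a given number of edges are exponentially many in that number. We ask how much of the information in the best network can be recovered while keeping valid normal inference.

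Later work has broadened variance-based tuning. Young & Shah (2024a, b) minimize sandwich losses over flexible or parametric classes of weights, and the normal limit in the former paper requires the learned weights to approach a nonrandom limit. Chaudhuri (2026) obtains oracle efficiency within a parametric covariance model for panels of fixed length, and treats tied optima by randomization. Zhou & Zhang (2026) obtain oracle power for responses of fixed dimension from a consistent covariance learner. Belloni et al. (2012) allow exponentially many instruments, assuming that the optimal instrument is approximately sparse and can be estimated consistently. In all these results, good weights can be learned with vanishing error. That is no longer possible when the logarithm of the number $K$ of candidates is comparable to the sample size $n$. For sparse prediction in this regime, Verzelen (2012) shows that the minimax risk grows exponentially, with unspecified constants in the exponent, and Reeves et al. (2019) locate a sharp threshold for recovery.

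Our main result is that the worst-case price of tuning is a variance factor of exactly $K^{2/n}$, for linear models with symmetric errors independent of the covariates, under moment and eigenvalue conditions. Theorem 1 comes arbitrarily close to this factor for all contrasts and all prespecified candidates at once. It gives a studentized normal limit even though the learned weights need not settle down. Theorem 2 shows that no estimator does better when the number of nodes is of larger order than $n$. The main tool is a deterministic inequality for combining estimating functions through normal scores. Theorem 3 complements these results in the general marginal model, where, under regularity conditions, tuning is free if $\log K=o(n)$.

## 2. FRAMEWORK

### 2·1. *Estimating functions*

Let $(y_i,x_i)$ $(i=1,\ldots,n)$ be independent copies of a response in $\mathbb R^m$ and an $m\times p$ covariate matrix, with $E(y_i\mid x_i)=\mu_i(\beta_0)$. Write $\dot\mu_i=\partial\mu_i/\partial\beta^{\rm T}$. Let $A_i$ be the diagonal matrix of working marginal variances, and let $V$ be the covariance matrix of $e_i=y_i-\mu_i(\beta_0)$. For an adjacency matrix $\Pi$ and $\gamma\in[0,1]$, the hybrid score of Zhou & Song (2016) is

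$$
g_i(\beta\mid\Pi,\gamma)=\begin{pmatrix}\dot\mu_i^{\rm T}A_i^{-1}(y_i-\mu_i)\\ \dot\mu_i^{\rm T}\{\gamma A_i^{-1/2}\Pi A_i^{-1/2}+(1-\gamma)V\}(y_i-\mu_i)\end{pmatrix}.\tag{1}
$$

Its Godambe information is $J(\Pi,\gamma)=G_g^{\rm T}\Gamma_g^{+}G_g$. Here $G_g=-E(\partial g_i/\partial\beta^{\rm T})$ and $\Gamma_g={\rm var}(g_i)$ are evaluated at $\beta_0$, and $+$ denotes the Moore–Penrose inverse.

We are given a nonrandom library $\Pi_1,\ldots,\Pi_K$. The dimension $p$ is fixed, but $m$, the library and the distribution of the data may all change with $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $A\preceq B$ if $B-A$ is positive semidefinite. The standard normal distribution and density functions are $\Phi$ and $\phi$.

### 2·2. *A benchmark for the linear model*

Suppose that $y_i=x_i\beta_0+e_i$, with $e_i$ independent of $x_i$ and $A_i$ a constant multiple of the identity. We shall see after Theorem 2 that, for large networks, no estimator can compete with a score that uses the true $V$. We therefore fix any nonrandom working covariance $V_0$, for example one from an external study, and write $J_0(\Pi,\gamma)$ for the information of (1) with $V_0$ in place of $V$. In particular, $J_0(\Pi,1)=J(\Pi,1)$.

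Let $\mathcal S_k(x)$ be the span of the columns of $x$, $\Pi_k^{\rm T}x$ and $V_0x$. For $t\in\mathbb R^p$, define

$$
\mathcal I(t)=E\Big\{\max_{k\le K}\ \max_{w\in\mathcal S_k(x_i)}(2w^{\rm T}x_it-w^{\rm T}Vw)\Big\}.
$$

With $a=\Gamma_g^+G_gt$ we have $t^{\rm T}J_0(\Pi_k,\gamma)t=2a^{\rm T}G_gt-a^{\rm T}\Gamma_ga$. Moreover, $a^{\rm T}g_i=w^{\rm T}(y_i-x_i\beta)$ for some $w\in\mathcal S_k(x_i)$. Hence

$$
\mathcal I(t)\ge t^{\rm T}J_0(\Pi_k,\gamma)t\qquad(k=1,\ldots,K;\ 0\le\gamma\le1).\tag{2}
$$

The benchmark $\mathcal I$ belongs to an oracle who may use a different network for each direction $t$ and each covariate value.

For a real function $F(x,r)$ of a design and a residual, define its gain in direction $t$ by

$$
Q_tF(x,r)=2\nabla F(x,r)^{\rm T}xt-F(x,r)^2,
$$

where the gradient is with respect to $r$. The expected gain of $F=w^{\rm T}r$ is the quantity maximized in $\mathcal I(t)$. Up to sign, this is a directional form of the score-matching criterion of Hyvärinen (2005), whose connection with asymptotic variance is exploited by Feng et al. (2024).

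## 3. PROPOSED METHOD

### 3·1. *Normal-score aggregation*

For a probability vector $\pi$ and $\xi\in\mathbb R^N$, let

$$
T_\pi(\xi)=\Phi^{-1}\Big\{\sum_{j=1}^N\pi_j\Phi(\xi_j)\Big\},\qquad \dot T_\pi(\xi)=\sum_{j=1}^N\frac{\partial T_\pi(\xi)}{\partial\xi_j}.
$$

If $\xi_1,\ldots,\xi_N$ are the values of competing estimating functions with unit sensitivity, the $j$th has gain $2-\xi_j^2$, while $\rho T_\pi$ has gain $2\rho\dot T_\pi-\rho^2T_\pi^2$.

**LEMMA 1.** *Let $\xi_i=(\xi_{i1},\ldots,\xi_{iN})$ $(i=1,\ldots,\nu)$ be arbitrary real vectors. Define probability vectors $\pi_i$ by $\pi_{ij}\propto\exp(-\sum_{l<i}\xi_{lj}^2/2)$, and put $\rho=N^{-1/\nu}$. Then*

$$
\sum_{i=1}^\nu\{2\rho\dot T_{\pi_i}(\xi_i)-\rho^2T_{\pi_i}(\xi_i)^2\}\ \ge\ N^{-2/\nu}\max_{j\le N}\sum_{i=1}^\nu(2-\xi_{ij}^2).
$$

Thus the aggregate retains a fraction $N^{-2/\nu}$ of the best gain on every data sequence. The proof combines three known ideas: the telescoping bound for Bayesian mixtures (Cesa-Bianchi & Lugosi, 2006), the predictive probability integral transform (Dawid, 1984), and the linearization of a log-Jacobian used in the transport proof of the logarithmic Sobolev inequality (Cordero-Erausquin, 2002). All proofs are in the Appendix.

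### 3·2. *Construction of the estimator*

The estimator depends on a grid width $\eta\in(0,1)$ and on the constant $\kappa\ge1$ that bounds the design and error moments in Conditions A1–A3 of the Appendix.

*Step* 1. Divide the subjects into $L=\lceil\log n\rceil$ blocks whose sizes differ by at most one. In each block, compute the least squares estimate from $\lceil n^{3/4}\rceil$ pilot subjects. Number the remaining subjects $1,\ldots,\nu$, block by block, so that $\nu/n\to1$. Let $\tilde\beta_i$ be the pilot estimate from the block of subject $i$, and put $r_i=y_i-x_i\tilde\beta_i$.

*Step* 2. Let $\mathcal T$ be a fixed finite $\eta$-net of the unit sphere in $\mathbb R^p$. Take a design value $x$, a direction $t\in\mathcal T$, and a multiple $s$ of $\eta$ in $[0,\kappa^{1/2}\|xt\|]$. Each of the sets

$$
\{u\in\mathcal S_k(x):u^{\rm T}xt=s,\ \|u\|\le\kappa^{1/2}\}\qquad(k=1,\ldots,K)\tag{3}
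$$

is nonempty and has an $\eta$-net of $N_0$ points, repetitions allowed, where $N_0$ depends only on $(p,\kappa,\eta)$. List all these points as $u_1,\ldots,u_N$, with $N=KN_0$. With $\rho=N^{-1/\nu}$, define

$$
F_{sti}(x,r)=\rho s\,T_{\pi_i}(u_1^{\rm T}r,\ldots,u_N^{\rm T}r),\qquad \pi_{ij}\propto\exp\Big\{-\sum_{l<i}(u_j^{\rm T}r_l)^2/2\Big\}.
$$

The weights at $x$ use all earlier residuals, whatever the covariates of those subjects.

*Step* 3. Average over $s$, with weights that sum to one:

$$
F_{ti}(x,r)=\sum_s\omega_{sti}(x)F_{sti}(x,r),\qquad \omega_{sti}(x)\propto\exp\Big\{\nu^{-1/2}\sum_{l<i}Q_tF_{stl}(x,r_l)\Big\}.
$$

*Step* 4. Let $f_i(r)$ be the vector with entries $F_{ti}(x_i,r)$ $(t\in\mathcal T)$, and let $S_i$ be the matrix with rows $\nabla F_{ti}(x_i,r_i)^{\rm T}x_i$. Writing ave for the average over $i=1,\ldots,\nu$, put

$$
\bar S={\rm ave}\,S_i,\qquad \Omega={\rm ave}\,f_i(r_i)f_i(r_i)^{\rm T}+\eta I,\qquad \hat J=\bar S^{\rm T}\Omega^{-1}\bar S.
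$$

With $\zeta$ an independent standard normal vector, the estimator is

$$
\hat\beta=\hat J^{+}\bar S^{\rm T}\Omega^{-1}\big[{\rm ave}\{f_i(r_i)+S_i\tilde\beta_i\}+(\eta/\nu)^{1/2}\zeta\big].\tag{4}
$$

This is a one-step generalized method of moments estimator (Hansen, 1982). The small random term matches the ridge in $\Omega$, so the aggregated scores need not have a nonsingular covariance.

### 3·3. *Asymptotic properties*

Conditions A1–A3 require symmetric errors independent of the covariates, a well-conditioned $V$, bounded fourth moments of projections of the error, and a bounded nondegenerate design. They do not restrict $m$ or the library.

**THEOREM 1.** *Suppose that the linear model satisfies Conditions* A1–A3 *and that $\log K\le\kappa n$. Fix $\varepsilon\in(0,1)$ and take $\eta=\varepsilon e^{-2\kappa}/(20\kappa^6)$. Then, as $n\to\infty$,*

$$
n^{1/2}\hat J^{1/2}(\hat\beta-\beta_0)\to N(0,I_p)
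$$

*in distribution. With probability tending to one, $t^{\rm T}\hat Jt\ge(1-\varepsilon)K^{-2/n}\mathcal I(t)$ for all $t$, and hence*

$$
\hat J\succeq(1-\varepsilon)K^{-2/n}J_0(\Pi_k,\gamma)\qquad(k=1,\ldots,K;\ 0\le\gamma\le1).\tag{5}
$$

The matrix $\hat J$ need not converge, but Wald regions based on it are asymptotically exact. Inequality (5) holds simultaneously over the library, so it applies to any network selected from the library using the same data. For example, there are at most $m^{2d}$ graphs with at most $d$ edges. If $d\log m=O(n)$, competing with all of them costs a variance factor of at most $m^{4d/n}/(1-\varepsilon)$.

The next result shows that the factor in (5) cannot be improved.

**THEOREM 2.** *Let $p=1$, $n^{-1}\log K\to\alpha\in(0,\infty)$ and $m/n\to\infty$. There exist a nonrandom design $x$, adjacency matrices $\Pi_1,\ldots,\Pi_K$ and correlation matrices $V_1,\ldots,V_K$ with the following properties. For large $n$, the models $y_i\sim N(x\beta,V_k)$ satisfy the assumptions of Theorem* 1 *with $\kappa=4e^{2\alpha}$. If $J_k$ denotes $J(\Pi_k,1)$ under $V_k$, then for every $a>0$ and every sequence of possibly randomized estimators $\check\beta$,*

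$$
\limsup_{n\to\infty}\ \min_{k\le K}\ \inf_{|\beta|\le1}{\rm pr}_{\beta,k}\{(nJ_k)^{1/2}|\check\beta-\beta|\le aK^{1/n}\}\le2\Phi(a)-1.\tag{6}
$$

Theorem 1 holds along every sequence of models. For the estimator (4), the worst-case probability in (6) therefore has limit inferior at least $2\Phi\{a(1-\varepsilon)^{1/2}\}-1$. As $\varepsilon$ is arbitrary, the minimax variance factor is $\lim K^{2/n}=e^{2\alpha}$.

In the models of Theorem 2, the score (1) with $\gamma=0$ and the true covariance also has information $J_k$. That score involves no prior network, so its performance is unattainable when $m/n\to\infty$ even if there is no library to search. This is why Theorem 1 uses $V_0$.

## 4. GENERAL MARGINAL MODELS

When $\log K=o(n)$, we can drop linearity, symmetry and the independence of errors and covariates, and we can estimate $V$. Let $h_i(\beta)$ be the vector of dimension $q=p(K+2)$ that stacks

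$$
\dot\mu_i^{\rm T}A_i^{-1}(y_i-\mu_i),\qquad \dot\mu_i^{\rm T}V(y_i-\mu_i),\qquad \dot\mu_i^{\rm T}A_i^{-1/2}\Pi_kA_i^{-1/2}(y_i-\mu_i)\quad(k=1,\ldots,K).
$$

Its entries may be multiplied by nonzero nonrandom normalizing constants. Put $D_i(\beta)=-\partial h_i(\beta)/\partial\beta^{\rm T}$, omit the argument at $\beta_0$, and let $G=E(D_i)$ and $\Gamma=E(h_ih_i^{\rm T})$.

Every hybrid score has the form $R^{\rm T}h_i(\beta)$. If its information $J$ is nonsingular, its weight matrix $W=R\Gamma_g^+G_gJ^{-1}$ satisfies

$$
W^{\rm T}G=I,\qquad W^{\rm T}\Gamma W=J^{-1}.\tag{7}
$$

We keep the trace criterion of Zhou & Song (2016) but minimize it over weight matrices. We use the group lasso penalty (Yuan & Lin, 2006), writing $\|B\|_1$ for the sum of the Euclidean norms of the rows of $B$. The combination of penalized weights and cross-fitting follows Belloni et al. (2012) and Chernozhukov et al. (2022).

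Split the sample into three folds whose sizes differ by at most one. The first gives preliminary estimates $\tilde\beta$ and $\tilde V$. Write $\tilde h_i(\beta)$ and $\tilde D_i(\beta)$ for the functions that use $\tilde V$. Let $[\,\cdot\,]$ clip each entry to $[-M,M]$, where $M=(n/\log q)^{1/8}$. Let $\hat\Gamma$ and $\hat G$ be the second-fold averages of $[\tilde h_i(\tilde\beta)][\tilde h_i(\tilde\beta)]^{\rm T}$ and $[\tilde D_i(\tilde\beta)]$, and solve the convex problem

$$
\hat B\in\arg\min\{{\rm tr}(B^{\rm T}\hat\Gamma B)+\lambda\|B\|_1:B^{\rm T}\hat G=I\},
$$

taking $\hat B=0$ if it is infeasible. Add to $\tilde\beta$ the third-fold average of $\hat B^{\rm T}\tilde h_i(\tilde\beta)$. Finally, rotate the folds cyclically. Let $\bar\beta$ be the mean of the three estimates, and let $\hat\Sigma$ be the mean of the three matrices $\hat B^{\rm T}\hat\Gamma\hat B$.

Conditions B1–B3 in the Appendix require a root-$n$ consistent $\tilde\beta$, identification, uniform integrability, and mean-square consistency and smoothness of the estimated scores. They determine an error sequence $\epsilon_n\to0$, defined in (A1).

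**THEOREM 3.** *Suppose that Conditions* B1–B3 *hold, $\log K=o(n)$, $\lambda\to0$ and $\epsilon_n/\lambda^2\to0$. There is a bounded nonrandom sequence $\Sigma_n$ such that $\hat\Sigma-\Sigma_n\to0$ in probability, and $n^{1/2}(\bar\beta-\beta_0)\to N(0,\Sigma)$ in distribution along every subsequence on which $\Sigma_n\to\Sigma$. Moreover,*

$$
\Sigma_n\preceq W^{\rm T}\Gamma W+\lambda\|W\|_1I\qquad\text{whenever }W^{\rm T}G=I.\tag{8}
$$

*If the distribution and the scores do not depend on $n$, then $\Sigma_n$ has a limit $\Sigma$, and $\Sigma\preceq J^{-1}(\Pi_k,\gamma)$ whenever this inverse exists.*

By (7), the estimator is asymptotically at least as precise, in every contrast, as all hybrid estimators whose weights satisfy $\|W\|_1=o(1/\lambda)$. For a fixed distribution and a single prior, this gives a limiting variance no larger than that in the main theorem of Zhou & Song (2016), with no assumption on the minimizers. In that special case the gain is the familiar one from pooling moment conditions. The contribution of Theorem 3 is that it persists for $\log K=o(n)$. This growth condition cannot be relaxed: the models of Theorem 2 satisfy Conditions B1–B3 with bounded weights, once the block involving $V$ is omitted and the scores are standardized.

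## 5. EXAMPLES

*Example* 1. Selecting the smallest estimated variance can invalidate inference in the regime of Theorem 1. Take nodes $0,\ldots,K$, let $x$ be the indicator of node 0, let $\Pi_k$ have the single edge $\{0,k\}$, and let $e_i\sim N(0,I)$. At $\gamma=1$ the score is $(y_{i0}-\beta,y_{ik})^{\rm T}$, with information 1.

Let $s_{kl}$ be the sample covariances and $R_k$ the sample correlation of nodes 0 and $k$. The quadratic inference estimator is $\bar y_0-(s_{0k}/s_{kk})\bar y_k$, and its estimated asymptotic variance is $s_{00}(1-R_k^2)$. The variables $1-R_k^2$ are independent ${\rm Be}(n/2-1,1/2)$, so ${\rm pr}(1-R_k^2\le u)=u^{n/2+o(n)}$ for $0<u<1$. If $n^{-1}\log K\to\alpha\in(0,\infty)$, their minimum therefore tends to $e^{-2\alpha}$; compare Cai & Jiang (2012).

The sample means, the sample variances and the collection of sample correlations are independent. Hence the selected estimator has limiting variance $2-e^{-2\alpha}$ but reports $e^{-2\alpha}$. For $\alpha=1/2$, its nominal 95% interval has limiting coverage of about 65%.

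*Example* 2. The gain in Theorem 3 can be arbitrarily large with one prior. Take the linear model with $x=(1,0,0)^{\rm T}$, and let $\Pi$ have the single edge $\{1,2\}$. Let $V$ have unit diagonal, $V_{12}=0$ and $V_{13}=V_{23}=c\in(0,2^{-1/2})$. The hybrid score spans $e_{i1}$ and $\gamma e_{i2}+(1-\gamma)ce_{i3}$, whose squared correlation is at most $c^2$. Thus $J^{-1}(\Pi,\gamma)\ge1-c^2>1/2$ for every $\gamma$. The pooled score spans all three errors, so $\Sigma=1-c^2/(1-c^2)$, which tends to zero as $c\to2^{-1/2}$.

## 6. DISCUSSION

Normal inference after tuning does not require consistent selection. In Theorem 1 it comes from the invariance of the learned weights under sign changes, a device that goes back to the unbiasedness argument of Kakwani (1967). In Theorem 3 it comes from convexity, which determines the influence function even when the weights are not unique.

The exact factor is proved only for linear models with symmetric errors independent of the covariates. We do not know its counterpart for skewed errors or nonlinear links when $\log K$ is proportional to $n$. It is also a worst case over libraries, and a library of similar networks may cost less. The estimator (4) enumerates the library and uses fine grids, so it establishes what is statistically attainable rather than providing a fast algorithm. We have not studied finite-sample performance.

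## APPENDIX

Theorem 1 uses the following conditions, in which $\kappa\ge1$ does not depend on $n$.

*Condition* A1. The error $e_i$ is independent of $x_i$ and has the same distribution as $-e_i$.

*Condition* A2. We have $V\succeq\kappa^{-1}I$, and $E\{(u^{\rm T}e_i)^4\}\le\kappa^2$ for all unit vectors $u$. In particular, $V\preceq\kappa I$.

*Condition* A3. We have $\|x_i\|\le\kappa$ and $E(x_i^{\rm T}x_i)\succeq\kappa^{-1}I$.

Multiplying the design by a constant rescales all information matrices equally. Condition A3 therefore need only hold after a known rescaling, such as division by $m^{1/2}$.

Theorem 3 uses the next three conditions, for each rotation of the folds. Here $\tilde E$ is expectation over a new subject given the first fold, and $j$ indexes rows.

*Condition* B1. We have $\tilde\beta-\beta_0=O_p(n^{-1/2})$, and some $B_0$ satisfies $B_0^{\rm T}G=I$ and $\|B_0\|_1=O(1)$.

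*Condition* B2. We have $E(h_i)=0$, and the variables $h_{ij}^2$ and $\|D_{ij}\|$ are uniformly integrable over $j$ and $n$.

*Condition* B3. We have $\tilde E\{\tilde h_i(\beta_0)\}=0$. With probability tending to one, $\tilde h_i(\beta)$ is continuously differentiable on the segment from $\beta_0$ to $\tilde\beta$. For some $\delta_n\to0$, with the supremum taken over this segment,

$$
\max_j\big(\tilde E\{\tilde h_{ij}(\beta_0)-h_{ij}\}^2\big)^{1/2}+\max_j\sup_\beta\tilde E\|\tilde D_{ij}(\beta)-D_{ij}\|=O_p(\delta_n).
$$

The error sequence in Theorem 3 is

$$
\epsilon_n=M^{-2}+\delta_n+\max_j\{E(h_{ij}-[h_{ij}])^2\}^{1/2}+\max_jE\|D_{ij}-[D_{ij}]\|.\tag{A1}
$$

It tends to zero when $\log K=o(n)$. If, for some $c>0$, the moments $E|h_{ij}|^{2+c}$ and $E\|D_{ij}\|^{1+c}$ are bounded and $\delta_n=O(M^{-c})$, one may take $\lambda=1/\log M$.

For a fixed distribution and library, with $V$ known and a root-$n$ consistent $\tilde\beta$, Conditions B1–B3 follow from the regularity conditions of Zhou & Song (2016) at $\gamma=0$ and $1$. The bound in Condition B3 is then a consequence of dominated convergence. By linearity, $V$ may be replaced by a consistent estimate if their moment and smoothness conditions hold with each fixed matrix in place of $V$.

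### *Proof of Lemma* 1

Write $T_i=T_{\pi_i}(\xi_i)$ and $\dot T_i=\dot T_{\pi_i}(\xi_i)$. Differentiating the definition gives $\phi(T_i)\dot T_i=\sum_j\pi_{ij}\phi(\xi_{ij})$. The product of the right-hand sides telescopes, so for every $j$,

$$
\prod_i\phi(T_i)\dot T_i=N^{-1}\sum_{j'}\prod_i\phi(\xi_{ij'})\ge\rho^\nu\prod_i\phi(\xi_{ij}).
$$

Taking logarithms gives $\sum_i\{\log(\dot T_i/\rho)-T_i^2/2\}\ge-\sum_i\xi_{ij}^2/2$. Now use $\log z\le z-1$ and multiply by $2\rho^2$. $\square$

### *Proof of Theorem* 1

We need bounds on $T_\pi$ that do not depend on $N$. The gradient bound below is a known property of Gaussian smoothing (Bakry & Ledoux, 1996).

**LEMMA A1.** *The function $T=T_\pi$ is odd, and $T^4\le\sum_j\pi_j\xi_j^4$. Its partial derivatives $a_j$ are nonnegative and sum to at most one. For every $d\in\mathbb R^N$, $|d^{\rm T}(\nabla^2T)d|\le3(1+|T|)\max_jd_j^2$.*

*Proof.* Oddness is immediate. At the point $\Phi(z)$, the functions $(\Phi^{-1})^4$ and $\phi\circ\Phi^{-1}$ have derivatives $4z^3/\phi(z)$ and $-z$. The first function is therefore convex and the second concave. Since $a_j=\pi_j\phi(\xi_j)/\phi(T)$, Jensen's inequality gives the bounds on $T^4$ and $\sum_ja_j$. Differentiating twice gives

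$$
d^{\rm T}(\nabla^2T)d=T\Big(\sum_ja_jd_j\Big)^2-\sum_ja_j\xi_jd_j^2.
$$

Put $z=\max(1,|T|)$. The indices with $|\xi_j|\le z$ contribute at most $z$ to $\sum_ja_j|\xi_j|$. For the other indices, $|\xi_j|\phi(\xi_j)\le z\phi(z)\le z\phi(T)$, so they also contribute at most $z$. $\square$

*Preliminary bounds.* Below, $C$ denotes a constant that depends only on $p$, $\kappa$, $\eta$ and $|\mathcal T|$. To make the nets in Step 2 measurable in $x$, fix an $\eta$-net of the ball of radius $\kappa^{1/2}$ in $\mathbb R^{3p}$. Map it into $\mathcal S_k(x)$ by the Gram–Schmidt basis, padded with zero vectors, and project it on the convex set (3). Projection is a contraction, so the result is an $\eta$-net of that set.

By Chebyshev's inequality, all $L$ pilot averages of $x_i^{\rm T}x_i$ exceed $I/(2\kappa)$ except with probability $O(Ln^{-3/4})$. We condition on pilot covariates with this property; all subsequent bounds are uniform in them. Let $\Delta=\max_i\|\tilde\beta_i-\beta_0\|$. Then $E(\Delta^2)\le CLn^{-3/4}$, so

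$$
n^{1/2}\Delta^2=o_p(1),\qquad\|r_i-e_i\|\le\kappa\Delta.\tag{A2}
$$

Let $\mathcal F_i$ be generated by all pilot subjects and by subjects $1,\ldots,i$. The functions $F_{sti}$ and $F_{ti}$ are $\mathcal F_{i-1}$-measurable, and $x_i$, $e_i$ and $\mathcal F_{i-1}$ are mutually independent. Define

$$
H_i(x)=1+\max_{s,t}|T_{\pi_i}(u_1^{\rm T}e_i,\ldots,u_N^{\rm T}e_i)|.
$$

There are boundedly many pairs $(s,t)$. Lemma A1 and Condition A2 therefore give $E\{H_i(x)^4\mid\mathcal F_{i-1}\}\le C$ for each $x$, and hence also for $x=x_i$.

Let $F$ be $F_{sti}$ or $F_{ti}$. Recall that $s\le\kappa^{3/2}$ and $\|u_j\|\le\kappa^{1/2}$. For $\|r-e_i\|\le1$, Lemma A1 gives

$$
|F(x,r)|\le CH_i(x),\qquad\|\nabla F(x,r)\|\le\kappa^2,\qquad\|\nabla^2F(x,r)\|\le CH_i(x).\tag{A3}
$$

The event $\kappa\Delta\le1$ has probability tending to one, and on it

$$
|Q_tF(x,r_i)|\le CH_i(x)^2,\qquad|Q_tF(x,r_i)-Q_tF(x,e_i)|\le CH_i(x)\Delta.\tag{A4}
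$$

*The information bound.* Fix $t\in\mathcal T$, and let $P$ be the distribution of $x_i$. By independence, the variables

$$
Q_tF_{ti}(x_i,e_i)-\int Q_tF_{ti}(x,e_i)\,dP(x)
$$

are martingale differences. They have bounded variances by (A3). Applying (A4) to both terms, we obtain

$$
{\rm ave}\,Q_tF_{ti}(x_i,r_i)=\int{\rm ave}\,Q_tF_{ti}(x,r_i)\,dP(x)+o_p(1).\tag{A5}
$$

Now fix $x$ and apply the usual exponential weights argument to Step 3. Put $z_{si}=Q_tF_{sti}(x,r_i)$. Since $u_j^{\rm T}xt=s$ for all $j$,

$$
z_{si}=s^2(2\rho\dot T_i-\rho^2T_i^2),\tag{A6}
$$

where $T_i$ and $\dot T_i$ are evaluated at $\xi_{ij}=u_j^{\rm T}r_i$. In particular, $z_{si}\le2\kappa^3\le\nu^{1/2}$ for large $n$.

Let $Z_i=\sum_s\exp(\nu^{-1/2}\sum_{l\le i}z_{sl})$. The inequality $e^z\le1+z+z^2$, valid for $z\le1$, gives

$$
\log(Z_i/Z_{i-1})\le\nu^{-1/2}\sum_s\omega_{sti}z_{si}+\nu^{-1}\max_sz_{si}^2.
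$$

The gain is concave in $F$, so $\sum_s\omega_{sti}z_{si}\le Q_tF_{ti}(x,r_i)$. Summing over $i$, and using $Z_0\le C$ and (A4), yields

$$
{\rm ave}\,Q_tF_{ti}(x,r_i)\ge\max_s{\rm ave}\,z_{si}-C\nu^{-1/2}\,{\rm ave}\,H_i(x)^4.
$$

By (A6) and Lemma 1, for every $s$ and every point $u$ in the corresponding list,

$$
{\rm ave}\,Q_tF_{ti}(x,r_i)\ge\rho^2s^2\{2-{\rm ave}\,(u^{\rm T}r_i)^2\}-C\nu^{-1/2}\,{\rm ave}\,H_i(x)^4.\tag{A7}
$$

We next choose $s$ and $u$. Let $w$ attain the double maximum in the definition of $\mathcal I(t)$ at $x$, and denote that maximum by $s_*^2$. Optimality along the line through $w$ gives $s_*^2=w^{\rm T}xt=w^{\rm T}Vw$. Hence $s_*\le\kappa^{1/2}\|xt\|$ and $\|w\|\le\kappa^{1/2}s_*\le\kappa^2$.

Take the grid value $s$ with $s\le s_*<s+\eta$. The vector $sw/s_*^2$, interpreted as zero if $s_*=0$, belongs to one of the sets (3), and its quadratic form in $V$ is at most one. Some listed point $u$ is within $\eta$ of it. Therefore $u^{\rm T}Vu\le(1+\kappa^{1/2}\eta)^2\le1+3\kappa\eta$, and

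$$
s^2(2-u^{\rm T}Vu)\ge s_*^2-5\kappa^4\eta.
$$

Let $\{s(x),u(x)\}$ be the first listed pair that satisfies this last inequality. It is a nonrandom measurable function of $x$. The variables $\int s(x)^2\{u(x)^{\rm T}e_i\}^2dP(x)$ are independent and identically distributed, with bounded variance. By (A2), replacing $e_i$ by $r_i$ changes their average by $o_p(1)$. Also $\rho^2=K^{-2/n}+o(1)$, because $\log K\le\kappa n$ and $\nu/n\to1$. Integrating (A7) and using (A5) gives

$$
{\rm ave}\,Q_tF_{ti}(x_i,r_i)\ge K^{-2/n}\mathcal I(t)-5\kappa^4\eta-o_p(1).\tag{A8}
$$

For any unit vector $t'$, choose $t\in\mathcal T$ within $\eta$ of it, and let $a$ be the coordinate vector indexed by $t$. By (A3), the rows of $\bar S$ have norm at most $\kappa^3$. Thus

$$
t'^{\rm T}\hat Jt'\ge2a^{\rm T}\bar St'-a^{\rm T}\Omega a\ge{\rm ave}\,Q_tF_{ti}(x_i,r_i)-2\kappa^3\eta-\eta.
$$

The bound $\|w\|\le\kappa^2$ on the maximizers gives $|\mathcal I(t)-\mathcal I(t')|\le2\kappa^3\eta$. Since $\mathcal T$ is finite, (A8) implies that, uniformly in $t'$,

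$$
t'^{\rm T}\hat Jt'\ge K^{-2/n}\mathcal I(t')-10\kappa^4\eta-o_p(1).
$$

Taking $w=xt'/\kappa$ shows that $\mathcal I(t')\ge\kappa^{-2}$. Hence $K^{-2/n}\mathcal I(t')\ge e^{-2\kappa}\kappa^{-2}$, whereas $10\kappa^4\eta=\varepsilon e^{-2\kappa}\kappa^{-2}/2$. This proves the information bound, and (5) follows from (2). In particular, $\hat J$ is nonsingular with probability tending to one.

*The normal limit.* Taylor's theorem and (A3) give, when $\kappa\Delta\le1$,

$$
\|f_i(r_i)+S_i(\tilde\beta_i-\beta_0)-f_i(e_i)\|\le CH_i(x_i)\Delta^2.
$$

Let $U_b=\nu^{-1/2}\sum f_i(e_i)$, with the sum over the non-pilot subjects in block $b$. Put $\Xi=\hat J^{-1/2}\bar S^{\rm T}\Omega^{-1}$ if $\hat J$ is nonsingular, and $\Xi=0$ otherwise. In the first case $\Xi\Omega\Xi^{\rm T}=I$, so in both cases $\|\Xi\|\le\eta^{-1/2}$. By (4) and (A2),

$$
\nu^{1/2}\hat J^{1/2}(\hat\beta-\beta_0)=\Xi\Big(\sum_{b=1}^LU_b+\eta^{1/2}\zeta\Big)+o_p(1).\tag{A9}
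$$

Each $f_i$ is odd, so by Condition A1 the $f_i(e_i)$ are martingale differences. Their conditional fourth moments are bounded. Burkholder's inequality gives $E\|U_b\|^4\le C/L^2$.

Let $R_i$ be the sum of $f_l(e_l)$ over the indices $l<i$ in the block of $i$. Then

$$
\sum_bU_bU_b^{\rm T}-{\rm ave}\,f_i(e_i)f_i(e_i)^{\rm T}={\rm ave}\{f_i(e_i)R_i^{\rm T}+R_if_i(e_i)^{\rm T}\}.
$$

The right-hand side is an average of martingale differences. As $E\|R_i\|^2\le Cn/L$, its mean square is at most $C/L$. Since also $\|f_i(r_i)-f_i(e_i)\|\le C\Delta$, we conclude that

$$
\sum_bU_bU_b^{\rm T}+\eta I=\Omega+o_p(1),\qquad\sum_b\|U_b\|^4=o_p(1).\tag{A10}
$$

Now reverse the signs of all errors in one block, including those of its pilot subjects. This preserves the joint distribution. It reverses the residuals $r_i$ in that block and leaves the other residuals unchanged. Squares of residual projections are even, and so are the gradient and the gain of an odd function. Hence all the weights $\pi$ and $\omega$, all the functions $f_i(\cdot)$, and the matrices $\bar S$, $\Omega$ and $\Xi$ are unchanged. The only effect on $(\Xi,U_1,\ldots,U_L)$ is to reverse one $U_b$.

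We may therefore multiply the $U_b$ in (A9) by independent random signs without changing the distribution of the leading term. Its characteristic function at $z$ is thus

$$
E\Big\{\exp(-\eta\|\Xi^{\rm T}z\|^2/2)\prod_b\cos(z^{\rm T}\Xi U_b)\Big\}.
$$

For all real $c$, $|\cos c-e^{-c^2/2}|\le c^4$. By (A10), the integrand converges in probability to $\exp(-\|z\|^2/2)$. Bounded convergence and $\nu/n\to1$ complete the proof. $\square$

### *Proof of Theorem* 2

We show that the average of the $K$ models reveals almost nothing about which network to use. This is a soft-covering argument in the sense of Wyner (1975), and its threshold is the one found for sparse recovery by Reeves et al. (2019).

*The models.* Let $\ell=\lceil\log_2K\rceil$ and $b=\lfloor(m-1)/\ell\rfloor$. Then $b\to\infty$, so $\theta=\log4/\log b\to0$. Single out one node as a hub, and form $\ell$ disjoint groups of $b$ other nodes.

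Consider the $b^\ell$ sets that contain one node from each group. At most $2^\ell b^{\ell-\theta\ell}=2^{-\ell}b^\ell$ of them share more than $\theta\ell$ nodes with a given one. Greedy selection therefore gives $K$ sets whose pairwise intersections have size at most $\theta\ell$. Let $u_k$ be the indicator of the $k$th set divided by $\ell^{1/2}$. These are unit vectors with $0\le u_k^{\rm T}u_l\le\theta$ for $k\ne l$.

Let $x$ be the indicator of the hub, and let $\Pi_k$ be the adjacency matrix of the star that joins the hub to the $k$th set. Put

$$
\vartheta=\theta+n^{-1/2},\qquad n_*=n+\lceil n\vartheta^{1/2}\rceil,\qquad\varrho=(1-K^{-2/n_*})^{1/2},\qquad V_k=I+\varrho(xu_k^{\rm T}+u_kx^{\rm T}).
$$

The eigenvalues of $V_k$ lie in $[1-\varrho,2]$, and $1-\varrho\ge(1-\varrho^2)/2\to e^{-2\alpha}/2$. The assumptions of Theorem 1 therefore hold with $\kappa=4e^{2\alpha}$ for large $n$.

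Under $V_k$, the hybrid score for $\Pi_k$ with $\gamma=1$ is equivalent to $(x^{\rm T}y_i-\beta,u_k^{\rm T}y_i)^{\rm T}$, and so is the score with $\gamma=0$. Hence

$$
J_k=(1-\varrho^2)^{-1}=K^{2/n}\{1+o(1)\}.\tag{A11}
$$

*A divergence bound.* Let $P_0=N(0,I_m)$. Let $\bar P_j$ be the distribution of $j$ errors that are independent $N(0,V_k)$ given a uniformly distributed index $k$. Write $z_i=x^{\rm T}e_i$. Let $\Lambda_c(z,v)$ be the $N(cv,1-c^2)$ density at $z$, divided by $\phi(z)$. The likelihood ratio of $n_*$ errors under $V_l$, relative to $P_0^{n_*}$, is

$$
\mathcal L_l=\prod_{i=1}^{n_*}\Lambda_\varrho(z_i,u_l^{\rm T}e_i).
$$

Work under $V_k$, and condition on all the pairs $(z_i,v_i)$, where $v_i=u_k^{\rm T}e_i$. For $l\ne k$, put $\tau=u_k^{\rm T}u_l$. The variables $u_l^{\rm T}e_i$ are conditionally independent $N(\tau v_i,1-\tau^2)$. By normal convolution, $\mathcal L_l$ has conditional mean $\prod_i\Lambda_{\varrho\tau}(z_i,v_i)$. For $0\le c\le\theta\le1/2$,

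$$
\log\Lambda_c(z,v)=-\tfrac12\log(1-c^2)+\frac{2czv-c^2z^2-c^2v^2}{2(1-c^2)}\le\theta(1+z^2+v^2).
$$

The conditional form of Jensen's inequality now gives

$$
\begin{aligned}
E_k\log\Big(K^{-1}\sum_l\mathcal L_l\Big)&\le E_k\log\Big[\mathcal L_k/K+\exp\Big\{\theta\sum_i(1+z_i^2+v_i^2)\Big\}\Big]\\
&\le\log2+E_k|\log\mathcal L_k-\log K|+3\theta n_*.
\end{aligned}
$$

Under $V_k$, each term of $\log\mathcal L_k$ equals $-\tfrac12\log(1-\varrho^2)$ plus half the difference of two $\chi_1^2$ variables. Thus $\log\mathcal L_k$ has mean $\log K$ and variance at most $2n_*$. Averaging over $k$, we find that the Kullback–Leibler divergence satisfies

$$
{\rm KL}(\bar P_{n_*}\,\|\,P_0^{n_*})\le\log2+(2n_*)^{1/2}+3\theta n_*=O(n\vartheta).
$$

By the chain rule, the left-hand side is $\sum_{j\le n_*}d_j$, where $d_j={\rm KL}(\bar P_j\,\|\,\bar P_{j-1}\otimes P_0)$. This is the expected divergence from $P_0$ of the conditional distribution of $e_j$ given its predecessors. Dropping $e_1$ from the conditioning cannot increase it, by convexity. Exchangeability then gives $d_{j-1}\le d_j$. Consequently

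$$
d_n\le\frac{O(n\vartheta)}{n_*-n+1}=O(\vartheta^{1/2}).
$$

By Pinsker's inequality, the total variation distance between $\bar P_n$ and $\bar P_{n-1}\otimes P_0$ tends to zero.

*Reduction to a normal mean.* Transform the subjects by an orthogonal $n\times n$ matrix whose last row has all entries equal to $n^{-1/2}$. The data become

$$
(e_1',\ldots,e_{n-1}',\ n^{1/2}\beta x+e_n').
$$

When $k$ is uniform, the errors $e_i'$ again have joint distribution $\bar P_n$. Replacing it by $\bar P_{n-1}\otimes P_0$ changes every probability by $o(1)$, uniformly in $\beta$.

After this replacement, the data consist of $Y=h+Z$, with $h=n^{1/2}\beta$ and $Z\sim N(0,1)$, together with independent variables whose distribution is free of $h$. Conditionally on those variables and on any randomization, $n^{1/2}\check\beta$ is a function $d(Y)$. For $R=n^{1/2}$ and any $a'>0$,

$$
\begin{aligned}
\frac1{2R}\int_{-R}^R{\rm pr}\{|d(h+Z)-h|\le a'\}\,dh
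&\le{\rm pr}(|Z|>R^{1/2})+\frac1{2R}\int_{|y|\le R+R^{1/2}}\int_{|h-d(y)|\le a'}\phi(y-h)\,dh\,dy\\
&\le2\Phi(a')-1+o(1),
\end{aligned}
$$

uniformly in $d$ and $a'$. Take $a'=aK^{1/n}J_k^{-1/2}$, which does not depend on $k$ and tends to $a$ by (A11). An infimum does not exceed an average, so (6) follows. $\square$

### *Proof of Theorem* 3

*The population problem.* Put $|B|_\Gamma^2={\rm tr}(B^{\rm T}\Gamma B)$ and $\Psi(B)=|B|_\Gamma^2+\lambda\|B\|_1$. Let $B_*$ minimize $\Psi$ subject to $B^{\rm T}G=I$, and define $\Sigma_n=B_*^{\rm T}\Gamma B_*$. Since $\Psi(B_*)\le\Psi(B_0)=O(1)$, the sequence $\Sigma_n$ is bounded and $\|B_*\|_1=O(1/\lambda)$.

Suppose that $W^{\rm T}G=I$, and let $c$ be a unit vector. The matrix $B=B_*(I-cc^{\rm T})+Wcc^{\rm T}$ is feasible, and

$$
|B|_\Gamma^2=|B_*|_\Gamma^2-c^{\rm T}\Sigma_nc+c^{\rm T}W^{\rm T}\Gamma Wc,\qquad\|B\|_1\le\|B_*\|_1+\|W\|_1.
$$

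The inequality $\Psi(B_*)\le\Psi(B)$ gives (8).

If $G$ and $\Gamma$ are fixed, (8) shows that every limit point of $\Sigma_n$ lies below every matrix $W^{\rm T}\Gamma W$ with $W^{\rm T}G=I$. Each $\Sigma_n$ is such a matrix, so any two limit points lie below each other and are equal. Together with (7), this proves the last assertion of the theorem.

*The estimated weights.* Given the first fold, Hoeffding's inequality and a union bound show that all entries of $\hat\Gamma$ and $\hat G$ are within $O_p\{M^2(\log q/n)^{1/2}\}=O_p(M^{-2})$ of their conditional means.

Clipping is a contraction. By Conditions B1–B3, replacing $\tilde\beta$ by $\beta_0$ changes each entry of the conditional mean of $\hat\Gamma$ by $O_p(Mn^{-1/2})=O_p(M^{-2})$, uniformly over entries. Uniformly in $j$, $[\tilde h_{ij}(\beta_0)]$ is within $O_p(\epsilon_n)$ of $h_{ij}$ in conditional root mean square. Likewise, $[\tilde D_{ij}(\tilde\beta)]$ is within $O_p(\epsilon_n)$ of $D_{ij}$ in conditional mean. The Cauchy–Schwarz inequality therefore gives

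$$
\max_{j,l}|\hat\Gamma_{jl}-\Gamma_{jl}|+\max_{j,l}|\hat G_{jl}-G_{jl}|=O_p(\epsilon_n).
$$

Since $\epsilon_n/\lambda^2\to0$, any random $B$ with $\|B\|_1=O_p(1/\lambda)$ satisfies

$$
B^{\rm T}(\hat\Gamma-\Gamma)B=o_p(1),\qquad B^{\rm T}(\hat G-G)=o_p(1).\tag{A12}
$$

Let $\hat\Psi$ be the sample objective. Multiplying $B$ on the right by $I+o_p(1)$ multiplies either objective by $1+o_p(1)$. By (A12), $B_*(\hat G^{\rm T}B_*)^{-1}$ exists and is feasible for the sample problem with probability tending to one. It follows that $\hat\Psi(\hat B)\le\Psi(B_*)+o_p(1)$.

As $\hat\Gamma\succeq0$, we get $\|\hat B\|_1=O_p(1/\lambda)$, so (A12) applies to $\hat B$. Hence $\hat B^{\rm T}G=I+o_p(1)$. The matrix $B'=\hat B(G^{\rm T}\hat B)^{-1}$ is then feasible for the population problem, with $\Psi(B')\le\Psi(B_*)+o_p(1)$. The parallelogram identity and convexity of the penalty give

$$
\Psi(B_*)\le\Psi\{(B_*+B')/2\}\le\tfrac12\Psi(B_*)+\tfrac12\Psi(B')-\tfrac14|B'-B_*|_\Gamma^2.
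$$

Thus $|B'-B_*|_\Gamma=o_p(1)$, and so $|\hat B-B_*|_\Gamma=o_p(1)$. With (A12), this proves that $\hat\Sigma-\Sigma_n=o_p(1)$.

*The expansion.* Let ave now denote the third-fold average, and put $\bar D_i=\int_0^1\tilde D_i\{\beta_0+u(\tilde\beta-\beta_0)\}\,du$. The error of the estimate from this fold is

$$
\hat B^{\rm T}{\rm ave}\,\tilde h_i(\beta_0)+(I-\hat B^{\rm T}{\rm ave}\,\bar D_i)(\tilde\beta-\beta_0).\tag{A13}
$$

Condition on the first two folds. Comparing $\bar D_{ij}$ with the bounded vector $[D_{ij}]$ shows that each row of ${\rm ave}\,\bar D_i-G$ has expected norm $O_p(\epsilon_n+Mn^{-1/2})=O_p(\epsilon_n)$, uniformly over rows. Therefore

$$
\hat B^{\rm T}{\rm ave}\,\bar D_i=\hat B^{\rm T}G+O_p(\epsilon_n/\lambda)=I+o_p(1),
$$

and the second term in (A13) is $o_p(n^{-1/2})$.

The vectors $\hat B^{\rm T}\tilde h_i(\beta_0)-B_*^{\rm T}h_i$ are conditionally independent with mean zero. Their root mean square is at most $O_p(\delta_n/\lambda)+|\hat B-B_*|_\Gamma=o_p(1)$. The matrix $B_*$ is the same for all three rotations, so

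$$
n^{1/2}(\bar\beta-\beta_0)=n^{-1/2}\sum_{i=1}^nB_*^{\rm T}h_i+o_p(1).
$$

Finally, write $B_*^{\rm T}h_i=B_*^{\rm T}[h_i]+B_*^{\rm T}(h_i-[h_i])$. The first term is bounded by $O(M/\lambda)=o(M^2)=o(n^{1/4})$. The second has root mean square $O(\epsilon_n/\lambda)=o(1)$. Lindeberg's condition follows, and gives the normal limit. $\square$
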